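# A SHORT PROOF OF GLOBAL CONVERGENCE FOR A CONJUGATE GRADIENT METHOD BASED ON A MODIFIED SECANT CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abdollahi and Fatemi showed that their truncated conjugate gradient method, with strong Wolfe steps and suitably bounded parameters, satisfies $\liminf\|g_k\|=0$ when the initial level set is bounded and the gradient is Lipschitz continuous on it. We give a short, self-contained proof. The usual estimates over blocks of iterations are replaced by a one-step inequality for a potential function. For the free vector $u_k$ in the secant condition, the proof covers the choices $s_k$ and $y_k$ treated in the original proof, and also $g_k$. An example shows that $u_k$ cannot be left arbitrary. For $u_k=s_k$ or $y_k$, the same estimates give convergence of the untruncated method on strongly convex functions.

**Mathematics Subject Classification.** 90C06, 90C26, 65K05.

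**Keywords.** Conjugate gradient method, modified secant condition, global convergence, potential function.

## 1. INTRODUCTION

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable. To solve

$$\min_{x\in\mathbb R^n}f(x),$$

a conjugate gradient method starts from $x_0$ and $d_0=-g_0$ and sets

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+b_kd_k. \tag{1.1}$$

We write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, and use the Euclidean norm. The step length $\alpha_k>0$ obeys the strong Wolfe conditions

$$f_{k+1}\le f_k+c_1g_k^Ts_k,\qquad |g_{k+1}^Ts_k|\le-c_2g_k^Ts_k, \tag{1.2}$$

with fixed $0<c_1<c_2<1$.

Powell [6] showed that some classical choices of $b_k$ can fail on nonconvex functions. Gilbert and Nocedal [4] proved convergence for a class of nonnegative parameters that are small whenever the step is small. Their idea is that, if the gradients stay away from zero, the directions turn slowly, so that many long steps would carry the iterates out of the level set. Dai and Liao [2] and Yabe and Takano [7] adapted this argument to parameters derived from secant conditions. Hager and Zhang [5] gave a version that allows a negative truncation level.

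Building on Fatemi [3], Abdollahi and Fatemi [1] introduced a parameter that also uses function values. Their main result, [1, Theorem 5.1], is global convergence for general functions. Its proof bounds the parameter term by term, and then refers to [3] and to the proof of [5, Theorem 3.2] for the rest.

This note proves that theorem without using any earlier convergence result. There are two simplifications.

- The blocks of iterations used in [4, 5] disappear. If the method failed, the quantity
$$\log\|d_k\|-R\,\frac{d_k^Tx_k}{\|d_k\|}$$
would, for a suitable constant $R$, tend to $+\infty$ and yet decrease at every late iteration. The geometric idea is that of [4], but we have not found this potential function in the literature.
- The parameter is rewritten in terms of a single vector $w$ with $w^Ts_k=1$. Descent and the size of the parameter then take a few lines each.

Section 2 recalls the method and Section 3 estimates its parameter. Sections 4 and 5 treat strongly convex and general functions. Section 6 contains the example and a comparison with the earlier proofs.

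## 2. A BRIEF REVIEW

The modified secant condition of Zhang, Deng and Chen [9] and Zhang and Xu [8], in the form given in [7], replaces $y_k$ by

$$z_k=y_k+\rho_k\frac{\theta_k}{s_k^Tu_k}u_k,\qquad \theta_k=6(f_k-f_{k+1})+3(g_k+g_{k+1})^Ts_k. \tag{2.1}$$

Here $s_k^Tu_k\ne0$ and, as in [1],

$$0\le\rho_k<\bar\rho:=\frac{1-c_2}{3(1+c_2-2c_1)}. \tag{2.2}$$

Fix $\gamma_1,\gamma_2>0$ with $\gamma_1+\gamma_2<1$, and a constant $T\ge1$ (the large constant of [1]). Within one iteration we drop the index $k$ and write $g$ for $g_{k+1}$. Put

$$\kappa=\frac{\gamma_1(y^Ts)^2}{(z^Ts)\|s\|^2},\qquad t=\min\{T,\max\{\alpha,1-\kappa\}\},$$

$$\Delta=t^2(z^Ts)^2+(y^Ts)^2,\qquad \lambda=\min\Big\{1,\frac{\Delta}{(z^Ts)\|s\|^2}\Big\}.$$

The formula for $t$ is the two-case rule [1, (3.11)] written in one line. The parameter [1, (3.12)] is

$$\begin{aligned}\beta_k={}&\frac{(y^Tg)(y^Td)+(t^2z^Tg-t\,s^Tg)(z^Td)}{t^2(z^Td)^2+(y^Td)^2}\\ &-\frac{\|t^2(z^Ts)z+(y^Ts)y-\lambda(z^Ts)s\|^2}{4\gamma_2\Delta}\cdot\frac{g^Td}{t^2(z^Td)^2+(y^Td)^2}.\end{aligned} \tag{2.3}$$

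For general functions it is truncated to $\beta_k^N=\max\{\beta_k,\chi_k\}$, where the real numbers $\chi_k$ satisfy, for a fixed $\varepsilon<1$,

$$\sup_k|\chi_k|\,\|d_k\|<\infty,\qquad \chi_k\,g_{k+1}^Td_k\le\varepsilon\|g_{k+1}\|^2\ \text{ whenever } g_{k+1}^Td_k>0. \tag{2.4}$$

## 3. A COMPACT FORMULA FOR $\beta_k$

Define

$$a=\frac{z^Ts}{\Delta},\qquad w=\frac{t^2(z^Ts)z+(y^Ts)y}{\Delta},\qquad v=w-\lambda as.$$

Then $w^Ts=1$, and substituting $d=s/\alpha$ in (2.3) gives

$$\frac{\beta_k}{\alpha}=w^Tg-\Big(ta+\frac{\|v\|^2}{4\gamma_2}\Big)s^Tg. \tag{3.1}$$

The descent estimate below is that of [1, Lemma 3.1], and is obtained by completing a square as in [1, 5].

**Lemma 3.1.** *Let $p_k:=-g_k^Ts_k>0$, and let (1.2) and (2.2) hold. Then $y^Ts\ge(1-c_2)p_k$ and $z^Ts>0$, so $\beta_k$ is well defined. With $h=\|y\|+T\|z\|$,*

$$\beta_k\,g^Td\le(\gamma_1+\gamma_2)\|g\|^2, \tag{3.2}$$

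$$|\beta_k|\,y^Td\le(h+\|s\|)\|g\|+\frac{c_2}{4\gamma_2(1-c_2)}\,h^2. \tag{3.3}$$

*Proof.* By (1.2), $f_k-f_{k+1}\ge c_1p_k$ and $|s^Tg|\le c_2p_k$. Hence $y^Ts\ge(1-c_2)p_k$ and $\theta\ge-3(1+c_2-2c_1)p_k$. Now (2.2) gives $z^Ts=y^Ts+\rho\theta>0$.

Multiplying (3.1) by $s^Tg$, we obtain

$$\beta_k\,g^Td=\Big[(v^Tg)(s^Tg)-\frac{\|v\|^2(s^Tg)^2}{4\gamma_2}\Big]+(\lambda-t)a(s^Tg)^2.$$

The bracket equals $\gamma_2\|g\|^2-\gamma_2\big\|g-\frac{s^Tg}{2\gamma_2}v\big\|^2$. The last term is at most $\gamma_1\|g\|^2$, because $\lambda-t\le1-t\le\kappa$ and $\kappa a\|s\|^2=\gamma_1(y^Ts)^2/\Delta\le\gamma_1$. This proves (3.2).

Next, $w^Ts=1$ and $0<\lambda a\|s\|^2\le1$, so

$$\|v\|^2=\|w\|^2-\lambda a\,(2-\lambda a\|s\|^2)\le\|w\|^2.$$

Since $\Delta\ge t(z^Ts)(y^Ts)$ and $\Delta\ge(y^Ts)^2$, we have $ta\le1/(y^Ts)$ and $\|w\|\le h/(y^Ts)$. Multiply (3.1) by $y^Ts$ and insert these bounds, together with $|s^Tg|/(y^Ts)\le c_2/(1-c_2)$. The result is (3.3). $\square$

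## 4. GLOBAL CONVERGENCE FOR STRONGLY CONVEX FUNCTIONS

We state both versions of the method together, since the estimates before Theorem 4.3 apply to both and need no convexity.

**Algorithm 4.1** (MSCG [1]).

- Step 1. Given $x_0$, put $d_0=-g_0$ and $k=0$.
- Step 2. If $g_k=0$, stop. Otherwise find $\alpha_k$ satisfying (1.2) and form $x_{k+1}$.
- Step 3. Pick $u_k$ and $\rho_k$ as in Section 2, and evaluate (2.1) and (2.3).
- Step 4. Take $b_k=\beta_k$ (*plain version*) or $b_k=\beta_k^N$ (*truncated version*). Form $d_{k+1}$ by (1.1), increase $k$ by one and return to Step 2.

We consider runs that never stop, under the following assumption from [1].

**(A)** The set $V=\{x:f(x)\le f(x_0)\}$ is bounded, and $\nabla f$ is Lipschitz continuous on $V$ with constant $L$.

If $b_k=\chi_k>\beta_k$, then $b_kg^Td$ is at most $\beta_kg^Td$ when $g^Td\le0$, and at most $\varepsilon\|g\|^2$ otherwise. Induction with (3.2) therefore gives, for both versions,

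$$g_k^Td_k\le-c\|g_k\|^2,\qquad c=1-\max\{\gamma_1+\gamma_2,\varepsilon\}>0, \tag{4.1}$$

where $\varepsilon=0$ in the plain version.

Thus $f_k$ decreases and the iterates stay in the compact set $V$. In particular $x_k$, $s_k$ and $g_k$ are bounded, and $f_k-f_{k+1}\to0$. By (1.2),

$$p_k\to0,\qquad 0<y_k^Ts_k\le2p_k,\qquad |\theta_k|\le6(f_k-f_{k+1})+6p_k\to0. \tag{4.2}$$

**Lemma 4.2.** *Suppose that (A) holds, $z_k-y_k\to0$ and $\eta:=\inf_k\|g_k\|>0$. Then, for some constant $R>0$,*

$$\|d_k\|\to\infty\qquad\text{and}\qquad|\beta_k|\le R\|s_k\|+o(1).$$

*Proof.* By (4.1), $p_k\ge c\eta^2\alpha_k$, so $\alpha_k\to0$. Also, by Lemma 3.1,

$$(1-c_2)c\eta^2\le y_k^Td_k\le L\alpha_k\|d_k\|^2. \tag{4.3}$$

Hence $\|d_k\|\to\infty$. Moreover $h_k\le(1+T)L\|s_k\|+o(1)$, so $h_k$ is bounded. Now (3.3) and the left half of (4.3) give $|\beta_k|\le C(h_k+\|s_k\|)$ for a constant $C$, and the second claim follows. $\square$

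**Theorem 4.3** (cf. [1, Theorem 4.3]). *Suppose that (A) holds and $f$ is strongly convex with modulus $\mu$. Let $u_k\in\{s_k,y_k\}$ or, more generally, let $\|s_k\|\|u_k\|\le K|s_k^Tu_k|$ for a constant $K$. Then the plain version of Algorithm 4.1 satisfies $\lim_{k\to\infty}\|g_k\|=0$.*

*Proof.* Both $s_k$ and $y_k$ meet the general condition with $K=L/\mu$. Since $\mu\|s_k\|^2\le y_k^Ts_k$, (4.2) gives $s_k\to0$. For some $\xi_k$ on the segment $[x_k,x_{k+1}]\subset V$, the mean value theorem gives

$$|\theta_k|=3\big|(g_k+g_{k+1}-2\nabla f(\xi_k))^Ts_k\big|\le3L\|s_k\|^2.$$

Therefore $\|z_k-y_k\|\le3\bar\rho KL\|s_k\|\to0$.

If $\inf\|g_k\|>0$, Lemma 4.2 gives $\beta_k\to0$. Then $d_k$ is bounded by (1.1), which contradicts the same lemma. So a subsequence of $g_k$ tends to zero. By strong convexity and monotonicity, $f_k\to\min f$. Hence $x_k$ tends to the minimizer and $g_k\to0$. $\square$

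## 5. GLOBAL CONVERGENCE FOR GENERAL FUNCTIONS

The next lemma is the key step. It uses only the recursion (1.1).

**Lemma 5.1.** *Let (1.1) hold with $\alpha_k>0$ and bounded sequences $x_k$, $g_k$. Suppose that, for a constant $R$ and all large $k$,*

$$0\le b_k\le R\|s_k\|+\tfrac12.$$

*Then $\|d_k\|$ does not tend to infinity.*

*Proof.* Assume that it does. For large $k$, put $e_k=d_k/\|d_k\|$ and $r_k=b_k\|d_k\|/\|d_{k+1}\|\ge0$. Then

$$e_{k+1}-r_ke_k=-g_{k+1}/\|d_{k+1}\|\to0.$$

The $e_k$ are unit vectors, so $r_k\to1$ and $e_{k+1}-e_k\to0$. In particular, $b_k>0$ eventually. Define

$$\Phi_k=\log\|d_k\|-R\,e_k^Tx_k.$$

Since $e_k^Ts_k=\|s_k\|$ and $\log b_k\le b_k-1$,

$$\begin{aligned}\Phi_{k+1}-\Phi_k&=\log b_k-R\|s_k\|-\log r_k-R\,(e_{k+1}-e_k)^Tx_{k+1}\\&\le-\tfrac12+o(1).\end{aligned}$$

Thus $\Phi_k\to-\infty$. But $x_k$ is bounded and $\|d_k\|\to\infty$, so $\Phi_k\to+\infty$, a contradiction. $\square$

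We can now prove [1, Theorem 5.1]. The statement there leaves $u_k$ unspecified, while the proof takes $u_k=s_k$ or $y_k$. We allow every choice for which

$$(y_k^Ts_k)\,\|u_k\|\le K\,|s_k^Tu_k| \tag{5.1}$$

holds with a constant $K$. Each of $u_k=s_k$, $y_k$ and $g_k$ satisfies (5.1) with $K=2\max_V\|\nabla f\|$. For the first two this follows from $\|y_k\|\le K$, and for the third from $y_k^Ts_k\le2p_k$.

**Theorem 5.2.** *Suppose that (A) holds. Run the truncated version of Algorithm 4.1 with*

$$0\le\rho_k<\min\Big\{\frac{1-c_2}{3(1+c_2-2c_1)},\ m\,y_k^Ts_k\Big\}$$

*for a constant $m>0$, and with $u_k\in\{s_k,y_k,g_k\}$ or any other choice satisfying (5.1). Then*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*Proof.* By (2.1), (5.1) and (4.2), $\|z_k-y_k\|\le mK|\theta_k|\to0$. Suppose that the conclusion fails, so that $\inf\|g_k\|>0$. By Lemma 4.2, $\|d_k\|\to\infty$ and $|\beta_k|\le R\|s_k\|+\frac12$ for large $k$.

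Now $|b_k|\|d_k\|=\|d_{k+1}+g_{k+1}\|\to\infty$, whereas $|\chi_k|\|d_k\|$ is bounded. So $|b_k|>|\chi_k|$ for large $k$. As $b_k=\max\{\beta_k,\chi_k\}$, this forces $b_k=\beta_k>0$. Lemma 5.1 now applies and contradicts $\|d_k\|\to\infty$. $\square$

## 6. AN EXAMPLE AND COMPARISONS

Nothing in this section is needed for the proofs above. We first show that some restriction on $u_k$ is unavoidable.

**Example 6.1.** Let $q(x)=x^TAx$ with $A=\operatorname{diag}(1,2)$, and let $f=q+q^2$, which is smooth and strongly convex. Take $x_0=(1,1)^T$, $c_1\le\frac14$, $\chi_k=0$, any admissible $\rho_k>0$, and exact line searches. Since $g_0$ is not parallel to $x_0$, we have $q(x_1)>0$.

With $\sigma=q(s_k)$ and $B=(1+2q(x_{k+1}))\sigma$,

$$f(x_{k+1}+\tau s_k)=f_{k+1}+B\tau^2+\sigma^2\tau^4.$$

Hence $f_k-f_{k+1}=B+\sigma^2$, $p_k=2B+4\sigma^2$ and $s_k^Tg_{k+1}=0$. So (1.2) holds and $\theta_k=-6\sigma^2\ne0$.

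Choose $u_k=s_k+\omega g_{k+1}$, so that $s_k^Tu_k=\|s_k\|^2\neq0$. The numbers $z^Ts$, $t$ and $\Delta$ do not depend on $\omega$. By (3.1), $\beta_k=\alpha_kw^Tg_{k+1}$ is a nonconstant affine function of $\omega$ whenever $x_{k+1}\ne0$. It can therefore be made arbitrarily large and positive.

The next line search lowers $q$ by $(x_{k+1}^TAd_{k+1})^2/q(d_{k+1})$. The numerator is independent of $\beta_k$, because $x_{k+1}^TAd_k=0$, and the denominator tends to infinity with $\beta_k$. Choose $\beta_k>0$ so that this decrease is at most $2^{-k-2}q(x_1)$. Then $q(x_k)\ge q(x_1)/2$ for all $k$, so $\inf\|g_k\|>0$. The two versions of the algorithm coincide here, and both conclusions fail if only $s_k^Tu_k\ne0$ is required.

The shortest earlier argument we know for the last stage of Theorem 5.2 is the one in [5], on which [1] relies. It has four steps:

1. The Zoutendijk condition is used to prove $\sum\|e_{k+1}-e_k\|^2<\infty$.
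2. A block length is chosen, and the sum of the step lengths over each late block is bounded.
3. The recursion for $\|d_k\|^2$ is unrolled into a sum of products.
4. The products are bounded block by block with the arithmetic–geometric mean inequality.

The argument in [4] instead counts the long steps in each block. Here these steps are replaced by (4.3) and the single difference $\Phi_{k+1}-\Phi_k$. The proof of Theorem 5.2 also avoids two estimates used in [1], namely a uniform positive lower bound for $z_k^Td_k$ and the bound $|\theta_k|\le3L\|s_k\|^2$.

**Remark 6.2.** Lemma 5.1 also applies in the setting of [4]. Property $(*)$ of that paper says that, if the gradient norms are bounded above and away from zero, there are $b>1$ and $\ell>0$ such that $|b_k|\le b$ always, and $|b_k|\le1/(2b)$ when $\|s_k\|\le\ell$. This implies $|b_k|\le(b/\ell)\|s_k\|+\frac12$. For nonnegative parameters, the lemma therefore replaces the block argument there as well.

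**Remark 6.3.** Theorem 5.2 remains true without the Lipschitz condition in (A), which enters only through Lemma 4.2. Indeed, $\nabla f$ is uniformly continuous on $V$. If $d_k$ were bounded along a subsequence, then $s_k\to0$ and $y_k\to0$ along it, contrary to the left half of (4.3). So $\|d_k\|\to\infty$. Also, for each $\zeta>0$ there is $L_\zeta$ with $\|y_k\|\le\zeta+L_\zeta\|s_k\|$ for all $k$. For small $\zeta$, the bound $|\beta_k|\le C(h_k+\|s_k\|)$ gives $|\beta_k|\le R\|s_k\|+\frac12$ for large $k$, which is all that the proof uses.

## 7. CONCLUSION

Under the hypotheses of Theorem 5.2, global convergence of the method of Abdollahi and Fatemi follows from a compact formula for its parameter and one inequality for a potential function. That inequality does not depend on the particular parameter. It can be used for other conjugate gradient methods with bounded iterates whose parameters are eventually nonnegative and at most $R\|s_k\|+\frac12$.
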